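# Gaussian Diffusion Acceleration under a Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gaussian diffusion whose inverse covariance has eigenvalues $a_1\le\dots\le a_n$ can be accelerated by a constant skew-symmetric perturbation until its rate equals the mean of these eigenvalues. This paper asks how much of the gain survives when the perturbation has rank at most $r$ and arbitrary norm. For even $r\ge 2$ and $1\le m\le n-r$, the rate is shown to exceed $a_{r+m}$ by at most $\frac{11}{5}\frac rm(a_{r+m}-a_1)$. This is the first of a family of interlacing inequalities for the real parts of the perturbed eigenvalues. Examples built from $t$-circulant matrices show that the order $r/m$ is sharp for every $r$ and $m$. As a consequence, the best rate at a given rank is determined up to absolute constants and a factor two in the rank. For equally spaced eigenvalues, attaining the optimal rate requires rank greater than $n/9$.

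**Keywords** Diffusion acceleration · Ornstein-Uhlenbeck process · Low-rank perturbation · Interlacing inequalities · $t$-circulant matrices · Logarithmic potential

## 1 Introduction

### 1.1 Motivation

A reversible diffusion used for sampling can often be made faster by an additional drift that leaves its equilibrium unchanged. For Gaussian targets and linear drifts, Hwang, Hwang-Ma and Sheu [9] found the best possible rate, and Lelièvre, Nier and Pavliotis [11] constructed a perturbation attaining it. Wu, Hwang and Chu [17] treated the question as an inverse eigenvalue problem. They solved it asymptotically with $t$-circulant matrices and exactly with a recursive algorithm. Later work optimizes the diffusion matrix as well, estimates the prefactor and the norm of the drift [1,8], and accounts for time discretization [19].

These constructions do not control the rank of the skew-symmetric matrix. The matrices in the asymptotic approach of [17] have distinct eigenvalues, so their rank is at least $n-1$. Rank matters because a matrix of rank $r$ can be stored and applied at cost $O(nr)$. It is therefore natural to ask whether the results of [17] can be improved to perturbations of small rank.

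### 1.2 Perturbations of low rank

Two classical facts suggest opposite answers. By Weyl's inequalities, a symmetric perturbation of rank $r$ cannot raise the smallest eigenvalue of a symmetric matrix above its $(r+1)$-st eigenvalue. By the pole assignment theorem [16], an unrestricted perturbation of rank one can move a simple spectrum to any prescribed self-conjugate set. As noted in [17], acceleration is a special kind of pole assignment.

Several results relate the spectrum of a matrix to that of its Hermitian part. They include Kahan's inequalities [10], the theory of Volterra operators [7], spectral envelopes [2], and results on nearly Hermitian random matrices [14]. The estimates of this kind known to us involve the size of the skew-Hermitian part, which is unrestricted here.

For the asymptotic variance, the kernel of the perturbation is a known obstruction [5,18]. For the spectral gap, the kernel gives an immediate obstruction when an eigenvalue has multiplicity greater than $r$. That observation says nothing quantitative about simple spectra, since the perturbed matrix can be far from normal.

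### 1.3 Preliminaries for the Gaussian case

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite, with eigenvalues $a_1\le\dots\le a_n$ and mean $\bar a=\operatorname{trace}(A)/n$. In the notation of [17], $A=-D$. For every real skew-symmetric $S$, the process
$$dX(t)=-(I+S)AX(t)\,dt+\sqrt2\,dW(t)$$
has equilibrium $N(0,A^{-1})$. The matrix $(I+S)A$ is similar to
$$B=A+K,\qquad K=A^{1/2}SA^{1/2},$$
and $K$ is skew-symmetric with the same rank as $S$.

Denote the eigenvalues of $B$ by $\lambda_j$, ordered so that their real parts satisfy $x_1\le\dots\le x_n$. The spectral gap of the process, which we call its *rate*, is $x_1$ [13]. Real skew-symmetric matrices have even rank, so throughout $r=2\rho\ge2$ is even. Put
$$\gamma_r(A)=\sup\{x_1:\ K\in\mathbb R^{n\times n},\ K^\top=-K,\ \operatorname{rank}K\le r\}.$$

We use four known facts. The first three, for which see [3, Chapter III], hold for any Hermitian $A$. Eigenvalues are listed in increasing order.

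* *Weyl.* If a Hermitian $E$ has at most $p$ positive eigenvalues, the $j$-th eigenvalue of $A+E$ is at most $a_{j+p}$.
* *Cauchy.* The $j$-th eigenvalue of a compression of $A$ to a subspace of codimension $p$ lies in $[a_j,a_{j+p}]$.
* *Ky Fan.* For skew-Hermitian $K$, the vector $(x_j)$ is majorized by $(a_j)$. In particular $x_1\le\bar a$, and $\sum\varphi(x_j)\le\sum\varphi(a_j)$ for convex $\varphi$.
* *Attainability* [11], [17, Theorem 5]. For real positive definite $A$, some real skew-symmetric $K$ gives $x_1=\dots=x_n=\bar a$.

### 1.4 Outline of the paper

We consider two problems.

**Problem 1.** For $m\ge1$, estimate the least constant $c(r,m)$ such that
$$x_1\le a_{r+m}+c(r,m)\,(a_{r+m}-a_1)\tag{1}$$
for all $n\ge r+m$, all real symmetric $A$, and all real skew-symmetric $K$ of rank at most $r$.

**Problem 2.** For a given $A$, estimate $\gamma_r(A)$ and bound from below the rank needed to attain $\bar a$.

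Inequality (1) is unchanged when a multiple of $I$ is added to $A$, so definiteness plays no role in Problem 1. With $q=r/m$, we prove that
$$\max\Big\{\frac q5,\ \frac q{1+q}\Big\}\le c(r,m)\le\Phi(q):=q+\min\Big\{\frac{q^2}4,\ \sqrt{q^2+2q}\Big\}\le\frac{11}5\,q.\tag{2}$$
Thus $c(r,m)$ always has order $r/m$, and $c(r,m)\sim r/m$ as $r/m\to0$. When $r,m\to\infty$ at a fixed ratio, the lower bound improves to $q$. For Problem 2 we obtain
$$\min\{a_{r+1},\ \bar a/3\}\le\gamma_r(A)\le\min\{\tfrac94a_{2r},\ \bar a\},\qquad 2r\le n.\tag{3}$$

Section 2 proves the upper bounds, for every $x_j$ and also in mean square. Section 3 constructs the examples and proves (3).

## 2 Limits on the Acceleration

It is convenient to allow complex matrices in this section. Let $A$ be Hermitian. Call a skew-Hermitian $K$ *admissible* if $iK$ has at most $\rho$ positive and at most $\rho$ negative eigenvalues. A real skew-symmetric matrix of rank at most $r$ is admissible, and so is any compression of an admissible matrix.

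We first study admissible $K$ in the normalized situation
$$a_1=0,\qquad x_1=1,\qquad \delta:=a_{r+m}<1,\tag{4}$$
and bound $\delta$ from below in two ways. The first is efficient when $m$ is small compared with $r$, and the second when $m$ is large.

### 2.1 The trace approach

**Lemma 1** *If $A$ is positive definite and $K$ is skew-Hermitian of rank at most $r$, then*
$$\sum_{j>r}\frac1{a_j}\le\sum_{j=1}^n\frac1{x_j}.$$

*Proof* The Hermitian part of $B^{-1}$ is $B^{-1}A(B^*)^{-1}$. Its inverse is
$$B^*A^{-1}B=A+K^*A^{-1}K.$$
By Weyl's inequality, the $j$-th eigenvalue of this positive definite matrix is at most $a_{j+r}$ for $j\le n-r$. Hence
$$\sum_{j>r}\frac1{a_j}\le\Re\operatorname{trace}(B^{-1})=\sum_j\frac{x_j}{|\lambda_j|^2}\le\sum_j\frac1{x_j}.\qquad\square$$

The right side has $n$ terms. Majorization removes this dependence on the dimension.

**Lemma 2** *Under (4), $m(1-\delta)^2\le2r\delta$. In particular, $\delta>0$.*

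*Proof* Let $\varepsilon>0$, $g=1+\varepsilon$ and $\tilde a_j=a_j+\varepsilon$. Define the convex function
$$\varphi(t)=\begin{cases}2/g-t/g^2,&t\le g,\\ 1/t,&t\ge g.\end{cases}$$
Since $x_j+\varepsilon\ge g$, Lemma 1 for $A+\varepsilon I$ and Ky Fan's theorem give
$$\sum_{j>r}\frac1{\tilde a_j}\le\sum_j\varphi(x_j+\varepsilon)\le\sum_j\varphi(\tilde a_j).$$
For $t>0$ we have $1/t-\varphi(t)=(g-t)_+^2/(tg^2)$, which is nonnegative and nonincreasing. Keeping only the terms with $r<j\le r+m$ on the left, we obtain
$$\frac{m(1-\delta)^2}{(\delta+\varepsilon)g^2}\le\sum_{j\le r}\varphi(\tilde a_j)\le\frac{2r}g.$$
Clear denominators and let $\varepsilon\to0$. $\square$

### 2.2 The averaging approach

Weyl's inequalities do not apply to $A+K$, but they do apply to the Hermitian matrices
$$H(\tau)=A+i\tau K,\qquad\tau\in\mathbb R.$$
We pass from $H(\tau)$ to $B$ by averaging. Let $\mathbb E$ denote integration against $d\tau/(\pi(1+\tau^2))$. Producing an imaginary perturbation by a Cauchy average is an old device [12], and the function $L$ below is modeled on the Lyapunov exponent in Thouless's formula [15].

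**Lemma 3** *For real $z$ that is not an eigenvalue of $B$, put*
$$L(z)=\mathbb E\log|\det(H(\tau)-zI)|-\log|\det(B-zI)|.$$
*Then $L(z)\ge0$, with equality if $z<a_1$.*

*Proof* If $\Re w\le0$, Poisson's formula for the right half-plane gives $\mathbb E\log|i\tau-w|=\log|1-w|$. If $\Re w>0$, the identity $|i\tau-w|=|i\tau+\bar w|$ gives
$$\mathbb E\log|i\tau-w|=\log|1+\bar w|\ge\log|1-w|.$$
Sum over the roots $w$ of the nonzero polynomial $t\mapsto\det(A-zI+tK)$. This proves $L(z)\ge0$.

If $z<a_1$, the polynomial is a constant multiple of $\det(I+t\widetilde K)$, where $\widetilde K=(A-zI)^{-1/2}K(A-zI)^{-1/2}$ is skew-Hermitian. All its roots are then purely imaginary, so equality holds. $\square$

Lemma 3 can be integrated against any weight that is nonpositive to the right of $a_1$. We need such a weight whose logarithmic potential counts the eigenvalues in $[0,\delta]$.

**Lemma 4** *Let $0<\delta<1$, $b=\sqrt\delta$ and $\beta>b/(1-b)$. Put $z(s)=(\delta-s^2)/(1-s^2)$. There is a continuous real function $\sigma(s)=O((1+s^2)^{-1})$ on $\mathbb R$ for which*
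$$\Psi(\lambda)=\frac12\int_{\mathbb R}\log|\lambda-z(s)|\,\sigma(s)\,ds\tag{5}$$
*and $\sigma$ have the following properties.*

1. *$\sigma(s)\le0$ whenever $z(s)\ge0$.*
2. *$\Psi=1$ on $[0,\delta]$, $\Psi\ge0$ on $(\delta,\infty)$, and $\Psi\ge-\beta$ on $(-\infty,0)$.*
3. *$\Psi(\lambda)\le0$ whenever $\Re\lambda\ge1$.*

*Proof* Since $\beta(1-b)>b$, we can choose a smooth even function $f$, compactly supported in $(-1,1)$, and a point $t_0\in(b,1)$ such that
$$f=1\text{ on }[0,b],\qquad 0\le f\le1\text{ on }[0,t_0],\qquad-\beta\le f\le0\text{ on }[t_0,1],\qquad\int_0^1f=0.$$
For every increasing function $w$ on $[0,1)$ it follows that
$$\int_0^1f(t)w(t)\,dt=\int_0^1f(t)\big(w(t)-w(t_0)\big)\,dt\le0.\tag{6}$$
The inequality is reversed for decreasing $w$.

Let $\psi$ be the Poisson extension of $f$ to both half-planes, so that $\psi(\zeta)=\psi(\bar\zeta)=\psi(-\zeta)$. Define
$$\sigma(s)=\frac1\pi\,\partial_y\psi(s+iy)\Big|_{y=0+}=\frac1{\pi^2}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{f(t)-f(s)}{(t-s)^2}\,dt.$$
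This function is continuous and has the stated decay. Its Fourier transform is $-|\omega|\hat f(\omega)/\pi$, so $\int\sigma=0$. Moreover,
$$\psi(\zeta)=\int_{\mathbb R}\log|\zeta-s|\,\sigma(s)\,ds,\qquad\zeta\in\mathbb C,\tag{7}$$
because both sides are continuous, vanish at infinity, and have distributional Laplacian $2\pi\sigma(s)\,ds$.

For $\lambda\ne1$, choose $\zeta$ with
$$\zeta^2=\frac{\delta-\lambda}{1-\lambda}=1+\frac{1-\delta}{\lambda-1}.$$
Then $\lambda-z(s)=(1-\lambda)(s^2-\zeta^2)/(1-s^2)$. By (7) and $\psi(\pm1)=0$, we get $\Psi(\lambda)=\psi(\zeta)$. Similarly, $1-z(s)=(1-\delta)/(1-s^2)$ gives $\Psi(1)=0$. For $\Im\zeta>0$ we shall use Poisson's formula in the form
$$\psi(\zeta)=\frac1\pi\int_0^1f(t)\,\Im\frac{2\zeta}{t^2-\zeta^2}\,dt.\tag{8}$$

*Property 1.* If $z(s)\ge0$, then $|s|\le b$ or $|s|>1$. In the first case $f$ attains its maximum at $s$, so $\sigma(s)\le0$. In the second case $f(s)=0$, and (6) applies with $w(t)=(s-t)^{-2}+(s+t)^{-2}$.

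*Property 2.* For real $\lambda\notin(\delta,1]$, the number $\zeta$ is real and $\Psi(\lambda)=f(\zeta)$. This value is $1$ for $0\le\lambda\le\delta$, is $0$ for $\lambda>1$, and is always at least $-\beta$. For $\delta<\lambda<1$ we may take $\zeta=iy$ with $y>0$. The kernel in (8) is then $2y/(t^2+y^2)$, which decreases in $t$, so $\Psi(\lambda)\ge0$.

*Property 3.* Real $\lambda$ have been treated. Otherwise $\Re\zeta^2\ge1$ and $\zeta$ is not real, so by symmetry we may assume $\alpha:=\arg\zeta\in(0,\pi/4)$. For $0\le t<1$ we have $2\alpha\le\arg(\zeta^2-t^2)<\pi/2$. Thus $\zeta/(\zeta^2-t^2)^2$ has argument in $(-\pi,0)$. The derivative of the kernel in (8) with respect to $t^2$ is therefore
$$-\Im\frac{2\zeta}{(\zeta^2-t^2)^2}>0,$$
and (6) gives $\Psi(\lambda)\le0$. $\square$

**Lemma 5** *Under (4), $\sqrt\delta\ge m/(m+\rho)$.*

*Proof* By Lemma 2, $\delta>0$, so Lemma 4 applies. Let $h_j(\tau)$ be the eigenvalues of $H(\tau)$. By (5), Lemma 3 and Property 1,
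$$\mathbb E\sum_j\Psi(h_j(\tau))-\sum_j\Psi(\lambda_j)=\frac12\int_{\mathbb R}L(z(s))\,\sigma(s)\,ds\le0.\tag{9}$$

To justify the exchange of integrals, note that the numerator of $h-z(s)$ is $(1-h)s^2+h-\delta$. Its largest coefficient has modulus between $(1-\delta)/2$ and $1+|h|$. The integral $\int|\log|Q(s)||\,(1+s^2)^{-1}ds$ is uniformly bounded over polynomials $Q$ of degree at most two whose largest coefficient has modulus one. Hence the integral in (5), taken with absolute values, is $O(\log(2+|h|))$. This suffices because $|h_j(\tau)|=O(1+|\tau|)$.

By admissibility and Weyl's inequalities, $H(\tau)$ has at most $\rho$ negative eigenvalues and at least $m+\rho$ eigenvalues not exceeding $\delta$. At least $m$ eigenvalues therefore lie in $[0,\delta]$, and Property 2 gives
$$\sum_j\Psi(h_j(\tau))\ge m-\beta\rho\qquad\text{for every }\tau.$$
Property 3 gives $\sum_j\Psi(\lambda_j)\le0$. Thus (9) implies $m\le\beta\rho$. Letting $\beta$ decrease to $b/(1-b)$ yields $b\ge m/(m+\rho)$. $\square$

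### 2.3 Interlacing of the real parts

The two approaches combine into the following analogue of Weyl's inequalities.

**Theorem 1** *Let $A$ be real symmetric and let $K$ be real skew-symmetric of rank at most $r$. If $j,m\ge1$ and $k=j+r+m-1\le n$, then*
$$x_j\le a_k+\Phi(r/m)\,(a_k-a_1)\le a_k+\frac{11}5\,\frac rm\,(a_k-a_1).$$
*The same holds for Hermitian $A$ and admissible $K$.*

*Proof* Let $j=1$ and $q=r/m$. We may assume $x_1>a_{r+m}$, and then arrange (4) by a shift and a scaling. We must bound $c=(1-\delta)/\delta$.

Lemma 2 reads $c^2\le2q(1+c)$, so $c\le q+\sqrt{q^2+2q}$. Lemma 5 reads $1+c\le(1+q/2)^2$, so $c\le q+q^2/4$. Hence $c\le\Phi(q)$. Also $q^2/4\le6q/5$ for $q\le24/5$, and $\sqrt{q^2+2q}\le6q/5$ for $q\ge50/11$. These ranges overlap, so $\Phi(q)\le11q/5$.

For general $j$, take a Schur form of $B$ whose leading block $B'$ has eigenvalues $\lambda_j,\dots,\lambda_n$. The skew-Hermitian part of $B'$ is admissible. Its Hermitian part is a compression of $A$ of codimension $j-1$, whose eigenvalues satisfy $a_1'\ge a_1$ and $a'_{r+m}\le a_k$. Apply the case $j=1$ to $B'$. $\square$

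Applying Theorem 1 to $-B$ gives the corresponding lower bounds on $x_j$. There is also a mean square version. Kahan's inequality [10] gives $\sum(x_j-a_j)^2\le\|K\|_F^2$, and the next result replaces the norm by the rank.

**Theorem 2** *Let $A$ be real symmetric and let $K$ be real skew-symmetric of rank at most $r$. Then*
$$\sum_{j=1}^n(x_j-a_j)^2\le\frac{27}{16}\,r\,(a_n-a_1)^2.\tag{10}$$
*In particular, if $a_n>a_1$ and $K$ attains the optimal rate, then*
$$\operatorname{rank}K\ge\frac{16}{27}\,\frac{\sum_j(a_j-\bar a)^2}{(a_n-a_1)^2}.$$

*Proof* The case $a_n=a_1$ is trivial, so normalize $a_1=-1$ and $a_n=1$. Apply Lemma 1 to $\frac32I+B$ and to $\frac32I-B$. In each case, the at most $r$ terms omitted on the left are at most $2$ each. With $g(t)=(\frac32+t)^{-1}+(\frac32-t)^{-1}$, addition gives
$$\sum_jg(a_j)-\sum_jg(x_j)\le4r.$$
On $[-1,1]$ we have $g''\ge g''(0)=32/27$. Ky Fan's theorem for the convex function $g(t)-\frac{16}{27}t^2$ therefore yields $\sum a_j^2-\sum x_j^2\le27r/4$.

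Summation by parts and majorization give
$$\sum_jx_j(a_j-x_j)=\sum_{l<n}(x_{l+1}-x_l)\sum_{j>l}(a_j-x_j)\ge0.$$
Hence $\sum(a_j-x_j)^2\le\sum a_j^2-\sum x_j^2$, which proves (10). At the optimal rate, every $x_j$ equals $\bar a$. $\square$

## 3 Attainability of the Limits

We now construct three families of examples. In each, $A+K$ is triangular with constant diagonal, so the optimal rate is attained exactly. Adding a multiple of $I$ makes $A$ positive definite.

As in [17], the $t$-circulant matrix with first row $(c_0,\dots,c_{n-1})$ has $(u,v)$ entry $c_{v-u}$ for $v\ge u$ and $tc_{n+v-u}$ for $v<u$. For $t=\pm1$ it is normal, with eigenvalues $\sum_pc_pe^{ip\theta}$, where $e^{in\theta}=t$.

### 3.1 Two special cases

**Example 1.** Let $2\le l<n$ and $\kappa=l\pi/n$. Define
$$A_{uv}=-\sin(\kappa|u-v|),\qquad K_{uv}=\sin(\kappa(v-u)),\qquad1\le u,v\le n.$$
Then $K$ has rank two and $A+K$ is strictly lower triangular, so all $x_j$ are zero.

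The matrix $A$ is $t$-circulant with $t=(-1)^{l+1}$. Its frequencies are $\theta=j\pi/n$ with $-n<j\le n$ and $j-l$ odd. For these, $e^{in(\theta\pm\kappa)}=-1$, and summing two geometric series gives the eigenvalues
$$-\sum_{p=0}^{n-1}\sin(\kappa p)\,e^{ip\theta}=-\frac{\sin\kappa}{\cos\theta-\cos\kappa}.\tag{11}$$
Exactly $l$ of them are negative, namely those with $|j|<l$. Taking $l=n-1$ shows that a perturbation of rank two can raise the rate above $a_{n-1}$. So the second term in (1) cannot be dropped, however large $m$ is.

For fixed $l\ge3$, formula (11) gives
$$\frac{a_l}{a_1}\ge\frac{\cos((l-1)\pi/n)-\cos(l\pi/n)}{1-\cos(l\pi/n)}\longrightarrow\frac{2l-1}{l^2}\qquad(n\to\infty).$$
Consequently,
$$\liminf_{n\to\infty}\frac{x_1-a_l}{a_l-a_1}\ge\frac{2l-1}{(l-1)^2}.\tag{12}$$

For $n=2l$ we have instead $\sum a_j^2=\|A\|_F^2=n^2/2$ and $a_n-a_1=2/\sin(\pi/n)$. Direct sums of $\rho$ copies show that, for every $r$, the constant $27/16$ in (10) cannot be lowered below $\pi^2/16$.

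The next example shows that the rate can exceed $a_{r+1}$ by a factor proportional to $r$. It uses the double zero eigenvalue of skew-symmetric circulants of even order, which is the reason these matrices are set aside in [17, Section 2.2].

**Example 2.** Let $n=r+2$. Let $M$ be upper triangular with unit diagonal and
$$M_{uv}=2\cos\frac{\pi(v-u)}n,\qquad v>u.$$
Its symmetric part $G=[\cos(\pi(v-u)/n)]$ is positive semidefinite of rank two. Its skew-symmetric part $R$ is the circulant with $c_0=0$ and $c_p=\cos(\pi p/n)$ for $1\le p<n$. These numbers sum to zero, so $R\mathbf 1=0$ for the all-ones vector $\mathbf 1$. Since $n$ is even, $\operatorname{rank}R\le n-2$.

Put $B=M^{-1}$. All its eigenvalues equal one, and its symmetric and skew-symmetric parts are
$$A=B^\top GB,\qquad K=-B^\top RB.$$
Thus $\operatorname{rank}K\le r$ and $a_1=\dots=a_r=0<a_{r+1}$.

The vector $y=G\mathbf 1$ equals both $M\mathbf 1$ and $M^\top\mathbf 1$, so $Ay=\mathbf 1$. Since $A^2-a_{r+1}A$ is positive semidefinite,
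$$n=\|Ay\|^2\ge a_{r+1}\,y^\top Ay=a_{r+1}\Big|\sum_{u=1}^ne^{i\pi u/n}\Big|^2=\frac{a_{r+1}}{\sin^2(\pi/2n)}.$$
We conclude that
$$x_1=1,\qquad a_1=0,\qquad a_{r+1}\le\frac{\pi^2}{4(r+2)}.\tag{13}$$

Direct sums of these two examples cover all pairs $(r,m)$.

**Theorem 3** *For every even $r\ge2$ and every $m\ge1$, with $q=r/m$,*
$$c(r,m)\ge\max\Big\{\frac q5,\ \frac q{1+q}\Big\}.$$

*Proof* Take $\rho$ copies of Example 1 with $l=\lceil(r+m)/\rho\rceil=2+\lceil2/q\rceil$. The $(r+m)$-th eigenvalue of the symmetric part of the sum is the $l$-th eigenvalue of one copy. By (12),
$$c(r,m)\ge\frac{2l-1}{(l-1)^2}>\frac2{l-1}>\frac q{1+q}.$$
This exceeds $q/5$ for $q\le2$. For $2\le q\le5$ we have $l=3$, so $c(r,m)\ge5/4>q/5$.

For $q\ge5$, write $r=r_1+\dots+r_m$ with even $r_p\ge2\lfloor\rho/m\rfloor$. Then $r_p+2>q$. Take the direct sum of the matrices of Example 2 for these ranks. By (13), it has $x_1=1$, $a_1=0$ and $a_{r+m}\le\pi^2/(4q)$. Hence
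$$c(r,m)\ge\frac{4q}{\pi^2}-1\ge\frac q5.\qquad\square$$

This completes the proof of (2). Appending a diagonal block $a_1I_{j-1}$ shows that the same lower bounds hold for the coefficient in Theorem 1, for every $j$.

### 3.2 Triangular Toeplitz matrices

When $r$ and $m$ are both large, a conformal map gives better examples. We seek an analytic symbol with nonnegative real part whose boundary values are real on much of the circle. Extremal symbols of this general kind are familiar from conjugate function inequalities [4], and triangular Toeplitz matrices were used in [6] to study real parts of quasinilpotent operators. The additional issue here is to control the rank exactly.

**Lemma 6** *Let $0<\delta<1$ and $\eta,\varepsilon>0$. Put*
$$\mu(t)=\frac2\pi\arctan\frac t\eta,\qquad\gamma=\sqrt{\frac{\delta^2+\eta^2}{1+\eta^2}}.$$
*For all large $n$ there are a real symmetric $A$ and a real skew-symmetric $K$ of order $n$ such that:*

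1. *Every eigenvalue of $A+K$ equals $\gamma$.*
2. *$\operatorname{rank}K\le(\mu(1)-\mu(\delta)+\varepsilon)n$.*
3. *$a_1\ge-\varepsilon$, and at least $(\mu(1)-\varepsilon)n$ eigenvalues of $A$ are at most $\delta+2\varepsilon$.*

*Proof* For $|w|<1$ define
$$g(w)=\sqrt{\frac{\delta^2+\xi^2}{1+\xi^2}},\qquad\xi=\eta\,\frac{1+w}{1-w}.$$
Since $\Re\xi>0$, the radicand avoids $(-\infty,0]$. With the principal root, $g$ is analytic, has real Taylor coefficients, and satisfies $\Re g>0$ and $g(0)=\gamma$. It extends continuously to the circle except for two inverse square root singularities at $\xi=\pm i$. Hence it belongs to the Hardy space $H^1$.

On the circle $\xi=iy$ and $g^2=(\delta^2-y^2)/(1-y^2)$. So $\Re g\le\delta$ where $|y|<1$, and $g$ is real where $|y|<\delta$ or $1<|y|\le\infty$. The arc $\{|y|<t\}$ has normalized length $\mu(t)$.

Let $N=\lceil n^{2/3}\rceil$ and let $g_N(w)=\sum_{p\le N}c_pw^p$ be the Fejér mean of $g$. Then $c_0=\gamma$, $\Re g_N\ge0$ on the circle, and $g_N\to g$ uniformly on closed arcs avoiding the singularities. Let $T$ and $C$ be the $t$-circulants with first row $(c_0,\dots,c_N,0,\dots,0)$ for $t=0$ and $t=1$, respectively. The matrix $T$ is upper triangular, and $\operatorname{rank}(T-C)\le N=o(n)$.

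Write $T=A^\circ+K^\circ$ for the decomposition into symmetric and skew-symmetric parts. The Toeplitz matrix $A^\circ$ has the nonnegative symbol $\Re g_N$, so it is positive semidefinite. It differs by rank at most $2N$ from the symmetric part of $C$, whose eigenvalues are the values of $\Re g_N$ at the $n$-th roots of unity. For large $n$, Weyl's inequality shows that at least $(\mu(1)-\varepsilon)n$ eigenvalues of $A^\circ$ are at most $\delta+\varepsilon$.

Fix a conjugation-invariant finite union $J$ of closed arcs inside $\{|y|<\delta\}\cup\{|y|>1\}$, whose complement has length at most $\mu(1)-\mu(\delta)+\varepsilon/2$. The integrable function $\Im g$ vanishes near $J$, and the Fejér kernel is $O(1/N)$ away from the origin. Therefore $\Im g_N=O(1/N)$ on $J$.

Let $E$ be the skew-symmetric part of $C$, multiplied by the orthogonal projection onto the Fourier modes in $J$. Then $E$ is real and skew-symmetric, and
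$$\|E\|_F=O(\sqrt n/N)\to0.$$
The matrix $K=K^\circ-E$ differs by rank at most $2N$ from a circulant that annihilates the modes in $J$. This gives assertion 2 for large $n$.

Finally, let $E'$ be the symmetric matrix with zero diagonal that agrees with $E$ above the diagonal, and put $A=A^\circ-E'$. Since $E+E'$ is strictly upper triangular, assertion 1 holds. Since $\|E'\|_F=\|E\|_F\to0$, so does assertion 3. $\square$

**Theorem 4** *If $r,m\to\infty$ with $r$ even and $r/m\to q\in(0,\infty)$, then $\liminf c(r,m)\ge q$.*

*Proof* Fix $\delta\in(1/(1+q),1)$ and $\eta>0$. Concavity gives $\mu(\delta)\ge\delta\mu(1)$. Thus, for small $\varepsilon$,
$$\frac{\mu(1)-\mu(\delta)+\varepsilon}{\mu(1)-\varepsilon}<\frac q{1+q}=\lim\frac r{r+m}.$$
Apply Lemma 6 with $n=\lceil(r+m)/(\mu(1)-\varepsilon)\rceil$. For large $r$ we obtain $\operatorname{rank}K\le r$, $a_1\ge-\varepsilon$ and $a_{r+m}\le\delta+2\varepsilon$. By (1),
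$$\liminf c(r,m)\ge\frac{\gamma-\delta-2\varepsilon}{\delta+3\varepsilon}.$$
Let $\varepsilon\to0$, then $\eta\to\infty$, so that $\gamma\to1$, and finally $\delta\to1/(1+q)$. $\square$

### 3.3 A prescribed covariance

In the examples above we were free to choose $A$. For a given $A$, a perturbation of low rank can be obtained by running the algorithm of [17] on suitable blocks of odd order.

**Theorem 5** *Let $A$ be real positive definite and let $r$ be even with $2\le r<n$. Then $\gamma_r(A)\ge\min\{a_{r+1},\bar a/3\}$. If $2r\le n$, then also*
$$\gamma_r(A)\le\min\big\{a_1+\tfrac94(a_{2r}-a_1),\ \bar a\big\}.$$

*Proof* The upper bound follows from $x_1\le\bar a$ and Theorem 1 with $j=1$ and $m=r$.

For the lower bound, diagonalize $A$ orthogonally and put $g=\min\{a_{r+1},\bar a/3\}$. Call $\sum_{j\in I}(a_j-g)$ the *surplus* of an index set $I$. Start with the $n-r$ groups $\{r+1\},\dots,\{n\}$, each of nonnegative surplus. Take the pairs $\{1,2\},\dots,\{r-1,r\}$ in order of decreasing surplus, and add each to a group whose current surplus is largest.

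When a pair of negative surplus is about to be placed, all unplaced pairs have negative surplus. The groups then have total surplus at least $n(\bar a-g)\ge2ng$, so the chosen group has surplus at least $2g$. A pair has surplus greater than $-2g$. Hence no group ever has negative surplus.

We end with $n-r$ groups of odd size, each with mean eigenvalue at least $g$. On each group choose a skew-symmetric matrix attaining that mean as its rate. Skew-symmetric matrices of odd order are singular, so the direct sum has rank at most $n-(n-r)=r$. $\square$

**Example 3.** Suppose that $a_j=j$ and $n\ge2$. If rank $r\le n/2$ suffices for the optimal rate, Theorem 5 gives $(n-1)/2\le\frac94(2r-1)$. Every optimal perturbation therefore has rank greater than $n/9$.

**Example 4.** Let $A$ be the Dirichlet Laplacian on a $d$-dimensional cubic grid with $n$ points, so that the equilibrium is the discrete Gaussian free field. Here $a_k\asymp(k/n)^{2/d}$ and $\bar a=2d$. Hence $\gamma_r(A)\asymp(r/n)^{2/d}$ for even $r$ with $2\le r\le n/2$, with constants depending only on $d$. The best speedup over the reversible diffusion is of order $r^{2/d}$.

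### 3.4 A comparison

Skew-symmetric perturbations lie between the two classical cases of Section 1.2. They are stronger than symmetric ones, since Example 2 beats Weyl's bound $a_{r+1}$ by a factor of order $r$. They are much weaker than unrestricted ones. For the matrix of Example 3, pole assignment moves every eigenvalue to $\bar a$ with rank one.

The two different indices in (3) are also necessary. By Theorem 3, an upper bound $Ca_{r+m}$ valid for all positive definite $A$, with an absolute constant $C$, forces $m$ to be at least a fixed multiple of $r$. In the lower bound, $a_{r+1}$ cannot be replaced by a fixed positive multiple of $a_{r+2}$. Indeed, if $a_1=\dots=a_{r+1}$, the kernel of $K$ meets the lowest eigenspace of $A$, and $\gamma_r(A)=a_1$.

## 4 Conclusion

A constant skew-symmetric perturbation of a Gaussian diffusion is limited by its rank, no matter how large its norm is. The real parts of the perturbed eigenvalues obey Weyl's inequalities up to a correction of relative order $r/m$, where $r+m-1$ is the shift in the index. This order is sharp for all even $r$ and all $m$, even among perturbations attaining the optimal rate. The constructions of [17] therefore cannot in general be replaced by ones of rank $o(n)$, although rank two suffices for special covariances in every dimension.

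The exact value of $c(r,m)$ is not determined here. In the limit $r,m\to\infty$ with $r/m\to q$, our bounds differ by the factor $\Phi(q)/q$. This factor tends to one as $q\to0$, equals $5/4$ at $q=1$, and never exceeds $11/5$.

## References

1. Arnold, A., Signorello, B.: Optimal non-symmetric Fokker-Planck equation for the convergence to a given equilibrium. Kinet. Relat. Models **15**, 753–773 (2022)
2. Bergqvist, G.: Curves and envelopes that bound the spectrum of a matrix. arXiv:1610.02196
3. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
4. Davis, B.: On the weak type (1,1) inequality for conjugate functions. Proc. Amer. Math. Soc. **44**, 307–311 (1974)
5. Duncan, A.B., Lelièvre, T., Pavliotis, G.A.: Variance reduction using nonreversible Langevin samplers. J. Stat. Phys. **163**, 457–491 (2016)
6. Dykema, K., Fang, J., Skripka, A.: Upper triangular Toeplitz matrices and real parts of quasinilpotent operators. Indiana Univ. Math. J. **63**, 53–75 (2014)
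7. Gohberg, I.C., Krein, M.G.: Theory and Applications of Volterra Operators in Hilbert Space. Amer. Math. Soc., Providence (1970)
8. Guillin, A., Monmarché, P.: Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. Electron. Commun. Probab. **21** (2016)
9. Hwang, C.R., Hwang-Ma, S.Y., Sheu, S.J.: Accelerating Gaussian diffusions. Ann. Appl. Probab. **3**, 897–913 (1993)
10. Kahan, W.: Spectra of nearly Hermitian matrices. Proc. Amer. Math. Soc. **48**, 11–17 (1975)
11. Lelièvre, T., Nier, F., Pavliotis, G.A.: Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. J. Stat. Phys. **152**, 237–274 (2013)
12. Lloyd, P.: Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. J. Phys. C **2**, 1717–1725 (1969)
13. Metafune, G., Pallara, D., Priola, E.: Spectrum of Ornstein-Uhlenbeck operators in $L^p$ spaces with respect to invariant measures. J. Funct. Anal. **196**, 40–60 (2002)
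14. O'Rourke, S., Wood, P.M.: Spectra of nearly Hermitian random matrices. arXiv:1510.00039
15. Thouless, D.J.: A relation between the density of states and range of localization for one dimensional random systems. J. Phys. C **5**, 77–81 (1972)
16. Wonham, W.M.: On pole assignment in multi-input controllable linear systems. IEEE Trans. Automat. Control **12**, 660–665 (1967)
17. Wu, S.J., Hwang, C.R., Chu, M.T.: Attaining the optimal Gaussian diffusion acceleration. J. Stat. Phys. **155**, 571–590 (2014)
18. Xu, R.: Singular-value gap of nonreversible Markov processes. arXiv:2606.01683
19. Zhu, Q.J., Marzouk, Y., Spiliopoulos, K., Zhang, B.: Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324
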